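# The Optimal Scaling Law for Syn2real Transfer: When Do Pre-training and Fine-tuning Multiply?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pre-trained on $n$ synthetic examples and fine-tuned on $s$ real ones often has a test error proportional to $(\gamma+n^{-\alpha})s^{-\beta}$. Mikami et al. (2021) supported this law with an upper bound for wide two-layer networks, assuming identically distributed inputs and noiseless labels. Is the product a feature of their bound, or of the learning problem? We determine the minimax error up to constants, for every size of the gap between the input distributions and every pair of noise levels, provided the pre-training sample is the more informative one. Two passes of averaged SGD, one per sample, attain it with a network of polynomial width. In the setting of Mikami et al., the optimal law is additive and has larger exponents than their bound. Under an unrestricted domain gap, the pre-training term is a product of powers of $n$ and $s$, and no estimator can improve it.

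## 1 Introduction

Rendered data are cheap, but they are not distributed like real data. Anyone who pre-trains on them must decide whether more rendering is worth its cost. Mikami et al. (2021) found that experiments on synthetic-to-real (syn2real) transfer are well described by

$$L(n,s)\ \propto\ (\gamma+n^{-\alpha})\,s^{-\beta}. \tag{1}$$

Their main theorem bounds the error of a width-$M$ network by $A_1(c_M+A_0n^{-\alpha})s^{-\beta}+\varepsilon_M$. The network first learns a function $\phi_0$ of smoothness $r_0$. It then learns $\phi_0+\phi_1$, where $\phi_1$ has smoothness $r_1$ and $r_0,r_1\in[1/2,1]$.

That theorem has no matching lower bound, and its exponents never exceed $2/3$. The required width is unspecified. Moreover, both tasks share one input distribution, which excludes the most visible difference between rendered and real images. What is the best possible law, and when is it a product?

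We answer both questions. For example, suppose that labels are noiseless, $s\le n$, and the density of real inputs relative to synthetic inputs is at most $B\in[1,\infty]$. Then

$$\text{minimax error}\ \asymp\ \frac{n^{-(2r_0-1)}}{\max\{s,\ n/B\}}+R_1^2\,s^{-2r_1}, \tag{2}$$

where $R_1$ is the size of $\phi_1$. For $B=1$ this is the sum $n^{-2r_0}+R_1^2s^{-2r_1}$. For $B=\infty$ and $r_1=1/2$ it is exactly (1).

The paper makes three contributions.

- We bound the error of the fine-tuned network under label noise and an arbitrary change of input distribution, with explicit dependence on the width (Theorem 2). Pre-training noise enters only through the effective dimension of the *fine-tuning* inputs.
- We prove that tuning the two learning rates makes this bound minimax optimal, without logarithmic factors (Theorem 3). The lower bound also covers estimators that keep both samples and know both input distributions.
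- We compute the optimal exponents and the transfer gap, that is, the error that remains as $n\to\infty$ (Table 1).

## 2 Related Work

**Scaling laws for transfer.** Hernandez et al. (2021) measured the value of pre-training as an amount of effective data. Fukuchi et al. (2026) studied how target sample complexity improves as the pre-trained model grows. We use the network, task model and smoothness conditions of Mikami et al. (2021), who built on Nitanda and Suzuki (2021).

**Transfer with an offset.** Du et al. (2017), Wang et al. (2023), and Lin and Reimherr (2024, 2025) analyzed two-stage kernel estimators with noisy labels. The minimax rates in this line add a pre-training error to a fine-tuning error. The last row of Table 1 has this form when $B=1$.

**Covariate shift.** Ma et al. (2023) obtained the rate $(B/n)^{\xi/(\xi+1)}$ without target labels, where $\xi$ is the eigenvalue decay exponent. This is the pre-training term in our last row when $r_0=1/2$ and $s\le n/B$. Wu et al. (2022) analyzed pre-training and fine-tuning by SGD for linear regression with a shared regression vector. Multiplicative rates are known for Hölder regression with a shared regression function; see Zamolodtchikov (2026) and the references there.

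The closest recent results concern linear models. Wu et al. (2026) characterized the minimax risk for given covariances and a shared regression vector, with bounds that match when the noise is bounded below. Shabanzadeh et al. (2026) derived a deterministic equivalent for two-stage ridge regression with concentrated features. Its pre-training variance is a trace involving both covariances, as ours is. They obtained optimal exponents for a shared regression vector, commuting power-law covariances and constant noise, in a regime with $n<s$. Hedges (2025) showed that the best regularization for the source task is generally not the best for transfer. Our result treats an offset and a covariate shift together, includes vanishing noise, needs no commutativity, and holds for a trained network.

**Learning dynamics.** Single-task rates for SGD are known with noise (Dieuleveut and Bach, 2016) and without it (Berthier et al., 2020; Varre et al., 2021). Kahalé (2026) used regularization early in training to reach the noiseless rate $T^{-2r}$ up to logarithms, and also gave a lower bound. Polynomial widths for one task appear in Nguyen and Mücke (2023), Cao et al. (2024) and Zhou et al. (2026). Our subject is the interaction of two stages. We borrow decaying regularization from Tarrès and Yao (2014), polynomial averaging weights from Lacoste-Julien et al. (2012), and the covariance method for SGD noise from Jain et al. (2018).

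## 3 Optimal Scaling Laws for Pre-training and Fine-tuning

### 3.1 Induction of the law from a small example

The following heuristic motivates the result and is made rigorous in Appendix A.7.

Consider a pattern with frequency $p_0$ in synthetic data and $p_1$ in real data. If $p_0\lesssim1/n$ and $p_1\lesssim1/s$, both samples miss it with constant probability. Smoothness of $\phi_0$ limits the squared label of the pattern to about $p_0^{2r_0-1}$. Missing it therefore costs $p_1p_0^{2r_0-1}$.

If the frequencies are unrelated, this cost can reach $s^{-1}n^{-(2r_0-1)}$. Pre-training limits how large a mistake is, and fine-tuning limits how often it occurs. The additional constraint $p_1\le Bp_0$ gives the first term of (2).

### 3.2 Theoretical deduction of the law

Let $\nu_0$ and $\nu_1$ be the noise levels of the two tasks. Let the kernel eigenvalues on the fine-tuning inputs be $O(\ell^{-\xi})$. Appendix A has the formal statements, which cover general noise levels.

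**Theorem 1 (Informal).** *Let $s\le n$ and $\nu_1^2/s\le R_1^2\le1$. Up to constants, the smallest worst-case error of any estimator is the sum of the two terms in the relevant row of Table 1. A two-layer network of polynomial width, pre-trained and fine-tuned by one-pass averaged SGD, attains it.*

| $(\nu_0,\nu_1)$ | Pre-training term | Transfer gap |
|---|---|---|
| $(0,0)$ | $n^{-(2r_0-1)}\,s_B^{-1}$ | $R_1^2\,s^{-2r_1}$ |
| $(0,1)$ | $\min\big\{Bn^{-2r_0},\ n^{-\frac{2r_0-1}{\xi+1}}s^{-\frac{\xi}{\xi+1}}\big\}$ | $R_1^{\frac2{2r_1\xi+1}}s^{-\frac{2r_1\xi}{2r_1\xi+1}}$ |
| $(1,1)$ | $n^{-\frac{2r_0-1}{2r_0\xi+1}}\,s_B^{-1+\frac{2r_0}{2r_0\xi+1}}$ | $R_1^{\frac2{2r_1\xi+1}}s^{-\frac{2r_1\xi}{2r_1\xi+1}}$ |

*Table 1: Minimax errors when $\phi_0$ has unit size. Here $s_B=\max\{s,n/B\}$.*

The setting of Mikami et al. is the first row with $B=1$. Put $r=\min\{r_0,r_1\}$. All their exponents satisfy $\alpha<\frac{2r}{2r+1}$ and $\beta\le\frac{2r}{2r+1}$, and $\frac{2r}{2r+1}\le r$. For all $n,s$ and sufficient width, our error is at most a constant times

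$$\frac{n^{1-2r_0}}{\max\{n,s\}}+R_1^2s^{-2r_1}\ \le\ \big(n^{-r_0}+R_1^2s^{-r}\big)s^{-r}. \tag{3}$$

For $r_0=r_1=1$ and $n=s$, this is of order $s^{-2}$. Their bound decays more slowly than $s^{-4/3}$ even if $c_M$ and $\varepsilon_M$ are dropped.

We also obtain a bound of their form with explicit width terms. With noiseless labels, for **every** $n$, $s$, even $M$ and pair of input distributions,

$$E\,L(n,s)\ \lesssim\ \Big(R_1^2+M^{-(1-\frac1{2r_0})}+n^{-(2r_0-1)}\Big)s^{-1}+M^{-1} \tag{4}$$

with high probability over the initialization.

### 3.3 Insights and practical values

The second row of Table 1 describes exact synthetic labels and noisy real ones. With $B=\infty$ and $r_1=1/2$, it gives (1) as a two-sided law with

$$\alpha=\frac{2r_0-1}{\xi+1},\qquad\beta=\frac{\xi}{\xi+1},\qquad\gamma=R_1^{2/(\xi+1)}.$$

The two kinds of domain gap have separate effects in the worst case. A mismatch of inputs lowers the pre-training rate. In (2), the exponent of $n$ is $2r_0-1$ until $n$ reaches $Bs$, and $2r_0$ afterwards. A mismatch of labels sets the transfer gap.

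Neither width nor synthetic data removes that gap. A bound in which $c_M$ and $\varepsilon_M$ both vanish with the width therefore cannot hold uniformly over tasks and sample sizes. Mikami et al. derive their rates with the pre-training error held fixed as $s\to\infty$.

## 4 Conclusion and Discussion

We determined the minimax error of transfer under simultaneous changes of inputs and labels. The pre-trained weights suffice to attain it, so keeping the synthetic sample gains at most a constant factor. Under an unrestricted input gap, the product form is unavoidable.

### 4.1 Limitations of this study

- The network has two layers and a smooth activation, and it stays in the kernel regime. We report no experiments.
- Our regularization decays and our average is weighted, whereas Mikami et al. use a constant coefficient and a uniform average. With noise, the optimal learning rates depend on the class parameters.
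- Optimality is over a class. The hard distributions depend on $n$ and $s$, and with noise their dimension grows. Particular distributions may allow faster rates.
- For $s>n$, Theorem 2 still holds. There we determine the minimax error only for noiseless labels with $B=1$ or $B\ge2$.
- We do not claim that the width terms are optimal.

# Appendix

## A Details of Theoretical Analysis

### A.1 Problem setting

Stage $0$ is pre-training and stage $1$ is fine-tuning. Stage $i$ receives $T_i$ i.i.d. examples with inputs from $\rho_i$, where $T_0=n$ and $T_1=s$. The two samples are independent. Labels are $\phi_0(x)+\epsilon$ in stage $0$ and $\varphi(x)+\epsilon$ in stage $1$, where $\varphi=\phi_0+\phi_1$.

The network is

$$g_\Theta(x)=M^{-1/2}\sum_{j=1}^Ma_j\sigma(b_j^\top x),\qquad M=2m.$$

At the initialization $\Theta^{\rm init}$, the vectors $b_1,\dots,b_m$ are independent and uniform on the unit sphere of $\mathbb R^d$. For $j\le m$ we set $b_{m+j}=b_j$ and $a_j=-a_{m+j}=1$, so the initial function is zero.

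A stage with $T$ examples and learning rate $\eta$ runs averaged SGD (ASGD):

$$\Theta_{t+1}=\Theta_t-\eta\big(g_{\Theta_t}(x_t)-y_t\big)\nabla g_{\Theta_t}(x_t)-\mu_t(\Theta_t-\Theta_0),\qquad\mu_t=\frac2{t+4}. \tag{5}$$

This is the update of Mikami et al. with regularization coefficient $\mu_t/\eta$. The output is

$$\bar\Theta=\frac1W\sum_{t<T}\omega_t\Theta_t,\qquad\omega_t=(t+3)(t+4),\qquad W=\sum_{t<T}\omega_t .$$

Sums over time start at $0$, and a bar always denotes this average. Stage $0$ starts from $\Theta^{\rm init}$, and stage $1$ starts from the output of stage $0$. We write $\hat g$ for the final network and $\tau_i=\eta_iT_i$ for the training times.

### A.2 Neural tangent kernel

Let $\psi(b,x)=(\sigma(b^\top x),\ \sigma'(b^\top x)x)$ and $k_\infty(x,x')=E_b\langle\psi(b,x),\psi(b,x')\rangle$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_\infty$ on the unit ball, and put $K_x=k_\infty(\cdot,x)$. The covariance operators on $\mathcal H$ are $\Sigma_if=\int f(x)K_x\,d\rho_i(x)$. With $\gamma_1\ge\gamma_2\ge\cdots$ the eigenvalues of $\Sigma_1$, the effective dimension is

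$$\mathcal N(\tau)=\sum_\ell\frac{\tau\gamma_\ell}{1+\tau\gamma_\ell}.$$

### A.3 Assumptions

- **(A1)** $\|\sigma''\|_\infty\le C_\sigma$, $\|\sigma'\|_\infty\le2$, and $|\sigma(u)|\le1+|u|$.
- **(A2)** Inputs lie in the unit ball. In stage $i$, $E[\epsilon\mid x]=0$ and $|\epsilon|\le\nu_i$, where $\nu_i\in[0,1]$.
- **(A3)** $\phi_i=\Sigma_i^{r_i-1/2}\tilde\phi_i$ with $\|\tilde\phi_i\|_{\mathcal H}\le R_i$, where $r_i\in[1/2,1]$ and $R_i\in(0,1]$.
- **(A4)** $\gamma_\ell\le\Gamma\ell^{-\xi}$, where $\xi>1$ and $\Gamma\ge8$.
- **(A5)** $\rho_1\le B\rho_0$, where $B\in[1,\infty]$. The value $B=\infty$ imposes no condition.

When $\rho_0=\rho_1$, (A3) is the condition $\|\Sigma_i^{-r_i}\phi_i\|_{L^2}\le R_i$ of Mikami et al., written in $\mathcal H$. The normalization $R_i\le1$ affects only constants.

### A.4 Generalization bound and minimax error

Define

$$\tau_*=\max\{\tau_1,\tau_0/B\},\qquad V=1+\nu_0^2\tau_0+\nu_1^2\tau_1,\qquad\mathcal A_i=\frac1{\tau_i}\big\langle\phi_i,(I+\tau_i\Sigma_i)^{-1}\phi_i\big\rangle_{\mathcal H}.$$

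**Theorem 2.** *Assume (A1), (A2), (A5) and $\|\phi_0\|_{\mathcal H},\|\phi_1\|_{\mathcal H}\le\bar R$. For $\delta\in(0,1)$ there is $C=C(C_\sigma,\bar R,\delta)$ with the following property. Let $n,s\ge1$, $0<\eta_0,\eta_1\le1/32$ and $M\ge C(\tau_0+\tau_1)V$. With probability at least $1-\delta$ over $\Theta^{\rm init}$,*

$$E\|\hat g-\varphi\|^2_{L^2(\rho_1)}\le C\left\{\frac{\tau_0}{\tau_*}\Big(\mathcal A_0+\frac{\nu_0^2\mathcal N(\tau_*)}n\Big)+\mathcal A_1+\frac{\nu_1^2\mathcal N(\tau_1)}s+\Big(1+\frac{\tau_0}{\tau_1}\Big)\frac{V^2}M\right\}, \tag{6}$$

*where the expectation is over both samples.*

Under (A3) and (A4),

$$\mathcal A_i\le R_i^2\tau_i^{-2r_i},\qquad\mathcal N(\tau)\le C_{\xi,\Gamma}\,\tau^{1/\xi}. \tag{7}$$

The first inequality uses $x^a\le1+x$ for $x\ge0$ and $a\in[0,1]$. The second compares the sum with an integral.

Let $\mathcal P$ contain all problems, in all dimensions $d\ge2$, that satisfy (A2)–(A5) with given parameters. The **minimax error** $\mathfrak M(n,s)$ is the infimum of all $e$ for which some estimator $\hat f$, possibly randomized, satisfies

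$$P\big(\|\hat f-\varphi\|^2_{L^2(\rho_1)}>e\big)\le1/10\quad\text{for every problem in }\mathcal P.$$

With the convention $1/0=\infty$, define for $u\ge1$

$$h(u)=\min\Big\{n,\ \Big(\frac{R_0^2n}{\nu_0^2u^{1/\xi}}\Big)^{\frac1{2r_0}}\Big\},\qquad\mathcal E(u)=\frac{R_0^2\,h(u)^{1-2r_0}}u .$$

Both functions are continuous and nonincreasing. Let

- $u_B$ be the least $u\ge1$ with $Bu\ge h(u)$;
- $u_s$ be the least $u\ge1$ with $u\ge s$ or $\mathcal E(u)\le\nu_1^2u^{1/\xi}/s$.

Each condition persists as $u$ increases. Put

$$u_*=\max\{u_B,u_s\},\qquad u_1=\min\big\{s,\ (R_1^2s/\nu_1^2)^{\xi/(2r_1\xi+1)}\big\}.$$

**Theorem 3.** *Assume (A1), $\sigma'(0)\ne0$, and*

$$s\le n,\qquad\nu_0^2/n\le\nu_1^2/s,\qquad\nu_i^2/T_i\le R_i^2\quad(i=0,1). \tag{8}$$

*Then, with constants depending only on $\sigma,\xi,\Gamma$,*

$$\mathfrak M(n,s)\ \asymp\ \mathcal E(u_*)+R_1^2u_1^{-2r_1}. \tag{9}$$

*Algorithm (5) attains this order for suitable $\eta_0,\eta_1$ and any even $M\ge Cn^5/R_0^2$. The lower bound also holds for estimators that know $\rho_0$ and $\rho_1$.*

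The first two conditions in (8) say that the pre-training sample is the more informative one. The last says that neither signal lies below the noise floor of its sample.

### A.5 Analysis of convergence rates

We first derive Table 1 from (9), with $R_0=1$.

**Case I: $\nu_0=\nu_1=0$.** Here $h\equiv n$, $u_*=s_B$ and $u_1=s$, which gives the first row.

**Case II: $\nu_0=0$, $\nu_1=1$.** We have $u_1=(R_1^2s)^{\xi/(2r_1\xi+1)}$. The second term of (9) equals $u_1^{1/\xi}/s$, which is the listed transfer gap and is at least $1/s$. Also $h\equiv n$ and

$$u_*=\max\big\{1,\ n/B,\ (sn^{1-2r_0})^{\xi/(\xi+1)}\big\}.$$

If $u_*>1$, then $\mathcal E(u_*)$ is the listed pre-training term. If $u_*=1$, both quantities are at most $1/s$ and the transfer gap absorbs them.

**Case III: $\nu_0=\nu_1=1$.** The transfer gap is as in Case II. With $a=1-\frac1{2r_0}$ we have $\mathcal E(u)=n^{-a}u^{a/\xi-1}$. The two conditions become

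$$u^{1+\frac1{2r_0\xi}}\ge(n/B)\,n^{-a}\qquad\text{and}\qquad u^{1+\frac1{2r_0\xi}}\ge s\,n^{-a}.$$

Hence $u_*=\max\{1,(s_Bn^{-a})^{2r_0\xi/(2r_0\xi+1)}\}$. If $u_*>1$, then $\mathcal E(u_*)=u_*^{1/\xi}/s_B$ is the listed term. The case $u_*=1$ is absorbed as before.

**The bounds (3) and (4).** Without noise, $V=1$. For (3), take $B=1$ and $\eta_0=\eta_1=1/32$ in (6), and use $\max\{n,s\}\ge n^{1-r_0}s^{r_0}$.

For (4), take $B=\infty$, $\tau_0=\min\{n/32,\ M^{1/(2r_0)}/(2C)\}$ and $\tau_1=\min\{s/32,\ M/(2C)\}$. The width condition holds, and (6) is at most a constant times

$$\tau_1^{-1}\big(\tau_0^{1-2r_0}+\tau_0/M+R_1^2\big)+M^{-1}.$$

The bracket is bounded and $\tau_1^{-1}\lesssim s^{-1}+M^{-1}$. Substituting $\tau_0$ gives (4).

**Large fine-tuning samples.** For noiseless labels and $s>n$, Appendix A.7 also proves

$$\mathfrak M(n,s)\asymp R_1^2s^{-2r_1}+\begin{cases}R_0^2\,n^{1-2r_0}s^{-1},&B\ge2,\\ R_0^2\,s^{-2r_0},&B=1.\end{cases} \tag{10}$$

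Thus the minimax error in the setting of Mikami et al. is determined for all $n$ and $s$.

### A.6 Proof of Theorem 2

In this subsection, constants depend only on $C_\sigma,\bar R,\delta$.

#### A.6.1 Finite-width features

Use the parameter $w=\Theta-\Theta^{\rm init}$. Put $\Phi(x)=\nabla g_0(x)$, $S_i=E_{\rho_i}[\Phi\Phi^\top]$ and $\|v\|_S^2=v^\top Sv$. Then $\|\Phi(x)\|^2\le8$ and $S_1/B\preceq S_0$.

If $(a_j',b_j')$ is block $j$ of $w$, then (A1) bounds block $j$ of $\nabla g_w(x)-\Phi(x)$ in norm by $M^{-1/2}\big(2|a_j'|+(2+C_\sigma)\|b_j'\|\big)$. Summing squares, and then integrating from $0$ to $w$, gives

$$\|\nabla g_w(x)-\Phi(x)\|\lesssim\frac{\|w\|}{\sqrt M},\qquad|g_w(x)-\langle w,\Phi(x)\rangle|\lesssim\frac{\|w\|^2}{\sqrt M}. \tag{11}$$

**Lemma 4.** *With probability at least $1-\delta$, there are vectors $w_0^*,w_1^*$ such that, for $i=0,1$ and $\tau\in\{\tau_1,\tau_*\}$,*

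$$\|w_i^*\|\lesssim1,\qquad\sup_{\|x\|\le1}|\langle w_i^*,\Phi(x)\rangle-\phi_i(x)|\lesssim M^{-1/2},$$

$$\langle w_i^*,(I+\tau_iS_i)^{-1}w_i^*\rangle\lesssim\tau_i\mathcal A_i,\qquad\mathrm{Tr}[\tau S_1(I+\tau S_1)^{-1}]\lesssim\mathcal N(\tau).$$

*Proof.* By Markov's inequality, it suffices to bound these eight quantities in expectation.

The map $K_x\mapsto\psi(\cdot,x)$ extends to an isometry $U$ from $\mathcal H$ into the square-integrable functions of $b$. Let $Jf$ have blocks $M^{-1/2}\mathrm{diag}(1,a_jI)\,Uf(b_j)$, evaluated at the initial weights. Set $w_i^*=J\phi_i$. Then $E\|Jf\|^2=\|f\|_{\mathcal H}^2$, which gives the first bound.

For the second, write $Uf(b_j)=(U_j,U_j')\in\mathbb R\times\mathbb R^d$. We have $\langle Jf,\Phi(x)\rangle=m^{-1}\sum_{j\le m}Q_j(x)$, where

$$Q_j(x)=U_j\sigma(b_j^\top x)+\sigma'(b_j^\top x)\,x^\top U_j'$$

are i.i.d. with mean $f(x)$. Gaussian symmetrization bounds the expected supremum error by $\sqrt{2\pi}\,m^{-1}E\sup_x|X_x|$. Here $X_x=\sum_j\mathsf g_jQ_j(x)$ and the $\mathsf g_j$ are independent standard normals. With $l_j=2|U_j|+C_\sigma\|U_j'\|$,

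$$|Q_j(x)-Q_j(x')|\le l_j|b_j^\top(x-x')|+2|(x-x')^\top U_j'|.$$

Given the weights, the increments of $X$ are therefore dominated in mean square by those of $\sqrt2\,x^\top\sum_j(\mathsf g_j'l_jb_j+2\mathsf g_j''U_j')$, with fresh standard normals. The Sudakov–Fernique inequality gives

$$E_{\mathsf g}\sup_xX_x\le\Big(2\sum_j(l_j^2+4\|U_j'\|^2)\Big)^{1/2}.$$

Also $E_{\mathsf g}\sup|X_x|\le E_{\mathsf g}|X_0|+2E_{\mathsf g}\sup X_x$ and $|Q_j(0)|\le|U_j|$. Hence $E\sup|X_x|\lesssim\sqrt m\,\|f\|_{\mathcal H}$.

For the third, let $f=(I+\tau_i\Sigma_i)^{-1}\phi_i$. Almost surely, $w_i^*=Jf+\tau_i\int f\Phi\,d\rho_i$. By Cauchy–Schwarz, for every $v$,

$$\langle w_i^*,v\rangle^2\le\big(\|Jf\|^2+\tau_i\|f\|_{L^2(\rho_i)}^2\big)\,\langle v,(I+\tau_iS_i)v\rangle .$$

Taking $v=(I+\tau_iS_i)^{-1}w_i^*$ bounds the required quantity by the first factor. Its mean is $\langle f,(I+\tau_i\Sigma_i)f\rangle_{\mathcal H}=\tau_i\mathcal A_i$.

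For the fourth, let $L_M$ be the integral operator on $L^2(\rho_1)$ with kernel $\langle\Phi(x),\Phi(x')\rangle$. It has the nonzero eigenvalues of $S_1$, and $EL_M$ has those of $\Sigma_1$. Let $(\chi_\ell)$ be an orthonormal eigenbasis of $EL_M$, and let $F(x)=\tau x/(1+\tau x)$. Since $F$ is concave, two applications of Jensen's inequality give

$$E\,\mathrm{Tr}F(L_M)\le E\sum_\ell F(\langle\chi_\ell,L_M\chi_\ell\rangle)\le\mathcal N(\tau).\qquad\square$$

We fix such an initialization for the rest of the proof.

#### A.6.2 Reference ASGD

Consider one stage and drop its index. Write $\Phi_t=\Phi(x_t)$. With $\omega_{-1}=6$, the weights satisfy

$$\omega_t(1-\mu_t)=\omega_{t-1},\qquad\omega_t\le2\omega_{t-1},\qquad3W=(T+4)\omega_{T-1}-24\ge T\omega_{T-1}\ge T^3. \tag{12}$$

For a scalar sequence $(c_j)$ put $[c]_t=\eta\,\omega_{t-1}^{-1}\sum_{j<t}\omega_jc_j$. Then $[1]_t\le\tau$ for $t\le T$. All the error sequences below have the form

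$$v_{t+1}=(1-\mu_t)v_t+\mu_tv_0-\eta(z_t+\zeta_t)\Phi_t+\eta q_t,\qquad z_t=\langle v_t,\Phi_t\rangle . \tag{13}$$

**Lemma 5.** *For arbitrary scalars $\zeta_t$ and vectors $q_t$, and all $t\le T$,*

$$\|v_t\|^2+[z^2]_t\le2\|v_0\|^2+[\zeta^2]_t+4\tau\big[\|q\|^2\big]_t. \tag{14}$$

*If each $v_t$ is independent of $x_t$, then $E\|\bar v\|_S^2\le3\tau^{-1}E[z^2]_T$.*

*Proof.* Let $p_t=v_0+\eta q_t/\mu_t$. Then $v_{t+1}$ is the midpoint of $v_t-2\eta(z_t+\zeta_t)\Phi_t$ and $(1-2\mu_t)v_t+2\mu_tp_t$. Since $\eta\|\Phi_t\|^2\le1/4$, half the squared norm of the first point is at most

$$\tfrac12\|v_t\|^2-2\eta z_t(z_t+\zeta_t)+\tfrac\eta2(z_t+\zeta_t)^2\le\tfrac12\|v_t\|^2-\eta z_t^2+\eta\zeta_t^2 .$$

By convexity,

$$\|v_{t+1}\|^2\le\tfrac12\|v_t\|^2+\tfrac12\|(1-2\mu_t)v_t+2\mu_tp_t\|^2-\eta z_t^2+\eta\zeta_t^2. \tag{15}$$

As $\mu_t\le1/2$, the second term is at most $(\frac12-\mu_t)\|v_t\|^2+\mu_t\|p_t\|^2$. As $\eta/\mu_t\le2\tau$ for $t<T$, we have $\mu_t\|p_t\|^2\le2\mu_t\|v_0\|^2+4\eta\tau\|q_t\|^2$. Multiply by $\omega_t$ and telescope, using $\sum_{j<t}\omega_j\mu_j=\omega_{t-1}-\omega_{-1}$. This proves (14).

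The last claim follows from $E\|\bar v\|_S^2\le W^{-1}\sum_t\omega_tEz_t^2$ and (12). $\square$

Let $w^*=w_0^*$ in stage $0$ and $w^*=w_0^*+w_1^*$ in stage $1$. The reference ASGD uses the same inputs and noise as the network:

$$\tilde w_{t+1}=\tilde w_t-\eta\tilde e_t\Phi_t-\mu_t(\tilde w_t-\tilde w_0),\qquad\tilde e_t=\langle\tilde w_t-w^*,\Phi_t\rangle-\epsilon_t .$$

It starts stage $0$ at zero and stage $1$ at its own stage-$0$ average. Let $\tilde w^{\rm out}$ be its stage-$1$ average.

**Proposition 6.** *If $M\ge C(\tau_0+\tau_1)V$ with $C$ large enough, then*

$$E\|\hat g-\varphi\|_{L^2(\rho_1)}^2\lesssim E\|\tilde w^{\rm out}-w_0^*-w_1^*\|_{S_1}^2+(1+\tau_0/\tau_1)V^2/M .$$

*Proof.* The sequence $\tilde w_t-w^*$ obeys (13) with $\zeta_t=-\epsilon_t$ and $q_t=0$. Applying (14) to the two stages in turn gives, on every sample path,

$$\|\tilde w_t\|^2+[\tilde e^2]_t\lesssim V. \tag{16}$$

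Now let $v_t=w_t-\tilde w_t$, where $w_t$ is the network iterate. Let $f$ be the regression function of the stage. Then $v_t$ obeys (13) with

$$\zeta_t=\big(g_{w_t}(x_t)-\langle w_t,\Phi_t\rangle\big)+\big(\langle w^*,\Phi_t\rangle-f(x_t)\big),$$

$$q_t=-(\tilde e_t+z_t+\zeta_t)\big(\nabla g_{w_t}(x_t)-\Phi_t\big).$$

We show by induction over both stages that $\|v_t\|^2\le V$. Suppose this holds at all earlier steps $j$. Then $\|w_j\|^2\lesssim V$, so (11) and Lemma 4 give

$$\zeta_j^2\le C_1V^2/M,\qquad\|q_j\|^2\le C_1(V/M)(\tilde e_j^2+z_j^2+\zeta_j^2).$$

If $M\ge8C_1\tau V$, then (14) and (16) yield

$$\|v_t\|^2+\tfrac12[z^2]_t\le2\|v_0\|^2+C_2\tau V^2/M .$$

In stage $0$, $v_0=0$. In stage $1$, $v_0$ is an average of stage-$0$ differences, so $\|v_0\|^2\le C_2\tau_0V^2/M$. In both stages the right side is at most $2C_2(\tau_0+\tau_1)V^2/M$. This is at most $V$ when $C\ge2C_2$, which closes the induction.

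The last claim of Lemma 5 now gives $E\|\bar v\|_{S_1}^2\lesssim(1+\tau_0/\tau_1)V^2/M$ in stage $1$. Finally,

$$\hat g-\varphi=\big(g_{\bar w}-\langle\bar w,\Phi\rangle\big)+\langle\bar v,\Phi\rangle+\langle\tilde w^{\rm out}-w^*,\Phi\rangle+\big(\langle w^*,\Phi\rangle-\varphi\big).$$

The first and last terms are uniformly $O(V/\sqrt M)$ by (11) and Lemma 4. $\square$

#### A.6.3 Convergence rates of reference ASGD

Return to $v_t=\tilde w_t-w^*$ in one stage. By linearity, $\bar v=Gv_0+Z$. The random matrix $G$ depends only on the inputs of the stage, and $Z$ is the average obtained from $v_0=0$. Let $\min\{S,\tau^{-1}\}$ denote $S$ with its eigenvalues truncated at $\tau^{-1}$.

**Proposition 7.** *For every fixed $v_0$:*

1. $E\big[\|Gv_0\|_S^2+\tau^{-1}\|Gv_0\|^2\big]\lesssim\tau^{-1}\langle v_0,(I+\tau S)^{-1}v_0\rangle$;
2. $E\|Gv_0\|_S^2\lesssim\langle v_0,\min\{S,\tau^{-1}\}v_0\rangle$;
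3. $E[ZZ^\top]\preceq72\,\nu^2T^{-1}(S+\tau^{-1}I)^{-1}$.

*Proof of 1.* Set the noise to zero and let $Q^2=\langle v_0,(I+\tau S)^{-1}v_0\rangle$. Then

$$|\langle v_0,v\rangle|\le Q(\|v\|+\sqrt\tau\|v\|_S),\qquad\|v_0\|^2\le(1+8\tau)Q^2\le2TQ^2 .$$

Young's inequality gives, for $0<\mu\le1/2$,

$$2\mu(1-2\mu)\langle v,v_0\rangle\le\mu(1-2\mu)\|v\|^2+\mu Q^2+\tfrac\eta2\|v\|_S^2+2\mu^2TQ^2 .$$

Expand the square in (15), with $p_t=v_0$ and $\zeta_t=0$, and take expectations:

$$E\|v_{t+1}\|^2\le(1-\mu_t)E\|v_t\|^2-\tfrac\eta2E\|v_t\|_S^2+(\mu_t+6\mu_t^2T)Q^2 .$$

For $t<T$ we have $\omega_t(\mu_t+6\mu_t^2T)\le30T$. Telescoping gives, for $t\le T$,

$$\omega_{t-1}E\|v_t\|^2+\tfrac\eta2\sum_{j<t}\omega_jE\|v_j\|_S^2\le42T^2Q^2 .$$

By convexity and (12), $E\|\bar v\|^2\le252Q^2$ and $E\|\bar v\|_S^2\le252Q^2/\tau$.

*Proof of 2.* Without noise, $v_t-v_0$ obeys (13) with initial value $0$, $\zeta_t=\langle v_0,\Phi_t\rangle$ and $q_t=0$. Lemma 5 gives $E\|Gv_0-v_0\|_S^2\le3\|v_0\|_S^2$, so $E\|Gv_0\|_S^2\lesssim\|v_0\|_S^2$. Part 1 gives $E\|Gv_0\|_S^2\lesssim\|v_0\|^2/\tau$. Apply the former bound to the component of $v_0$ on eigenvalues at most $1/\tau$, and the latter to the rest.

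*Proof of 3.* Take $v_0=0$ and put $H_t=\Phi_t\Phi_t^\top$. Then $v_{t+1}=P_tv_t+\eta\epsilon_t\Phi_t$ with $P_t=(1-\mu_t)I-\eta H_t$, and $P_t^2\preceq P_t\preceq I-\eta H_t$. If $E[v_tv_t^\top]\preceq\eta\nu^2I$, then

$$E[v_{t+1}v_{t+1}^\top]\preceq\eta\nu^2(I-\eta S)+\eta^2\nu^2S=\eta\nu^2I,$$

because the noise is conditionally centered. So this bound holds for all $t$.

Rewrite the recursion as

$$v_{t+1}=\big((1-\mu_t)I-\eta S\big)v_t+\eta\chi_t,\qquad\chi_t=(S-H_t)v_t+\epsilon_t\Phi_t .$$

The $\chi_t$ are martingale differences, and $E[\chi_t\chi_t^\top]\preceq\eta\nu^2E[H_t^2]+\nu^2S\preceq2\nu^2S$. Moreover, $Z=\sum_{j<T}D_j\chi_j$, where

$$D_j=\frac\eta W\sum_{t=j+1}^{T-1}\omega_t\prod_{l=j+1}^{t-1}\big((1-\mu_l)I-\eta S\big).$$

On an eigenvector of $S$ with eigenvalue $\lambda$, (12) shows that $D_j$ has a nonnegative eigenvalue of at most

$$\frac{3\eta}T\sum_{l<T}(1-\eta\lambda)^l\le\frac3T\min\{\lambda^{-1},\tau\}\le\frac6{T(\lambda+\tau^{-1})}.$$

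The claim follows from $E[ZZ^\top]\preceq2\nu^2\sum_jD_jSD_j$. $\square$

#### A.6.4 Combining the two stages

The reference error after pre-training is $y=-G_0w_0^*+Z_0$. After fine-tuning it is

$$\tilde w^{\rm out}-w_0^*-w_1^*=G_1y-G_1w_1^*+Z_1 .$$

Proposition 7 and Lemma 4 give

$$E\|G_1w_1^*\|_{S_1}^2\lesssim\mathcal A_1,\qquad E\|Z_1\|_{S_1}^2\lesssim\nu_1^2\mathcal N(\tau_1)/s .$$

Put $\Pi=\min\{S_1,\tau_1^{-1}\}$. Since $y$ is independent of $G_1$, part 2 of Proposition 7 gives

$$E\|G_1y\|_{S_1}^2\lesssim E\|G_0w_0^*\|_\Pi^2+E\|Z_0\|_\Pi^2 .$$

If $\tau_*=\tau_1$, then $\Pi\preceq I/\tau_*$. Otherwise $\Pi\preceq S_1\preceq BS_0=(\tau_0/\tau_*)S_0$. In both cases $\Pi\preceq(\tau_0/\tau_*)(S_0+\tau_0^{-1}I)$. Part 1 and Lemma 4 then give

$$E\|G_0w_0^*\|_\Pi^2\lesssim(\tau_0/\tau_*)\mathcal A_0 .$$

For the pre-training noise, use part 3 together with $(S_0+\tau_0^{-1}I)^{-1}\preceq(S_1/B+\tau_0^{-1}I)^{-1}$. If $\lambda_\ell$ are the eigenvalues of $S_1$, then

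$$E\|Z_0\|_\Pi^2\lesssim\frac{\nu_0^2}n\sum_\ell\frac{\min\{\lambda_\ell,\tau_1^{-1}\}}{\lambda_\ell/B+\tau_0^{-1}}\le\frac{\nu_0^2\tau_0}n\sum_\ell\min\{\lambda_\ell,\tau_*^{-1}\}\lesssim\frac{\tau_0}{\tau_*}\cdot\frac{\nu_0^2\mathcal N(\tau_*)}n .$$

The last step uses $\min\{x,1\}\le2x/(1+x)$ and Lemma 4. Inserting these four estimates in Proposition 6 proves Theorem 2. $\blacksquare$

### A.7 Proof of Theorem 3

We first show that (8) implies

$$1\le u_*\le h(u_*)\le n,\qquad u_1\ge1. \tag{17}$$

The last condition in (8) gives $u_1\ge1$ and $h(1)\ge1$. Hence $h$ has a fixed point $\bar u\ge1$, and $u_B\le\bar u$ because $B\ge1$. If $\bar u=n$, then $\bar u\ge s$. Otherwise

$$\mathcal E(\bar u)=R_0^2\bar u^{-2r_0}=\nu_0^2\bar u^{1/\xi}/n\le\nu_1^2\bar u^{1/\xi}/s .$$

Either way $u_s\le\bar u$. Thus $u_*\le\bar u=h(\bar u)\le h(u_*)$.

#### A.7.1 Upper bound

Take

$$\tau_0=\frac{h(u_*)}{32},\qquad\tau_1=\frac1{32}\begin{cases}\max\{u_s,u_1\},&u_s\ge u_B,\\ u_1,&u_s<u_B.\end{cases}$$

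Both learning rates are at most $1/32$. We also have $\tau_*\ge u_*/32$. This is immediate in the first case. In the second, $u_*=u_B>1$, so $Bu_*=h(u_*)$ by continuity.

After (7) is inserted, the first term of (6) decreases in $\tau_*$. By the definition of $h$, it is therefore at most a constant times

$$\frac{h(u_*)}{u_*}\Big(R_0^2h(u_*)^{-2r_0}+\frac{\nu_0^2u_*^{1/\xi}}n\Big)\le2\mathcal E(u_*).$$

Next, $\mathcal A_1\lesssim R_1^2u_1^{-2r_1}$. If $32\tau_1=u_1$, the fine-tuning noise is controlled by $\nu_1^2u_1^{1/\xi}/s\le R_1^2u_1^{-2r_1}$. Otherwise $32\tau_1=u_s=u_*>1$, and minimality of $u_s$ gives $\nu_1^2u_s^{1/\xi}/s\le\mathcal E(u_*)$.

Finally, $V\le2n$, $\tau_0/\tau_1\le n$, and $\mathcal E(u_*)\ge R_0^2n^{-2}$ by (17). So $M\ge Cn^5/R_0^2$ meets the width condition and makes the width term $O(\mathcal E(u_*))$. Theorem 2 with $\bar R=3$ and $\delta=1/20$, followed by Markov's inequality, proves the upper bound.

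#### A.7.2 A family of hard problems

Let $k\ge1$ and $d=k+1$, and let $e_1,\dots,e_d$ be the standard basis. For $0<p\le1/k$ define

$$\rho^{(p)}=(1-kp)\,\delta_{e_d}+\frac p2\sum_{j\le k}(\delta_{e_j}+\delta_{-e_j}),\qquad f_j=\frac{K_{e_j}-K_{-e_j}}2 .$$

The kernel is invariant under orthogonal maps. Hence $f_j$ vanishes on $\{x_j=0\}$, the $f_j$ are orthogonal, and $f_j(\pm e_j)=\pm\kappa$, where

$$\kappa=\|f_j\|_{\mathcal H}^2\ge\tfrac14E_b\big(\sigma'(b^\top e_1)+\sigma'(-b^\top e_1)\big)^2 .$$

The right side is positive for each $d\ge2$ and tends to $\sigma'(0)^2$ as $d\to\infty$. So $\kappa_\sigma\le\kappa\le8$ for some $\kappa_\sigma>0$ that does not depend on $d$.

The covariance operator $\Sigma$ of $\rho^{(p)}$ satisfies $\Sigma f_j=p\kappa f_j$. For $\theta>0$ and $\varsigma\in\{\pm1\}^k$, let $F_\varsigma=(\theta/\kappa)\sum_j\varsigma_jf_j$. Then $F_\varsigma(\pm e_j)=\pm\varsigma_j\theta$, $F_\varsigma(e_d)=0$, and

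$$\|\Sigma^{1/2-r}F_\varsigma\|_{\mathcal H}^2=\kappa^{-2r}p^{1-2r}k\theta^2. \tag{18}$$

We claim that $\rho^{(p)}$ satisfies (A4) whenever

$$p\le\tfrac14(3k)^{-\xi}. \tag{19}$$

With $f_j^+=(K_{e_j}+K_{-e_j})/2$,

$$\Sigma=(1-kp)K_{e_d}\otimes K_{e_d}+p\sum_jf_j\otimes f_j+p\sum_jf_j^+\otimes f_j^+ .$$

For $k\ge2$, symmetry shows that the Gram matrix of the $f_j^+$ is $aI+a'\mathbf1\mathbf1^\top$ with $a=\frac12\|f_1^+-f_2^+\|^2\le16$. The last operator thus has at most one eigenvalue above $16p$, which is also true for $k=1$. The last two operators have total trace at most $8kp$. Weyl's inequalities give

$$\gamma_1\le8,\qquad\gamma_2\le8kp,\qquad\gamma_3\le24p .$$

The rank of $\Sigma$ is at most $3k$. Under (19), therefore, $\gamma_\ell\le8\ell^{-\xi}$ for all $\ell$.

The next lemma is an application of Assouad's method.

**Lemma 8.** *Let $\rho_i=\rho^{(p_i)}$ and $\varphi=F_\varsigma$. Let $\phi_0$ be either $F_\varsigma$ for all $\varsigma$, or zero for all $\varsigma$. Suppose every stage with regression function $F_\varsigma$ satisfies*

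$$T_ip_i\le\tfrac14\qquad\text{or}\qquad T_ip_i\theta^2\le\nu_i^2/256. \tag{20}$$

*Then there are noise laws satisfying (A2) such that every estimator has*

$$\max_\varsigma P\big(\|\hat f-F_\varsigma\|_{L^2(\rho_1)}^2\ge kp_1\theta^2/16\big)\ge1/7 .$$

*Proof.* Compare two sign vectors that differ only at $j$. We bound the total variation distance between the laws of each sample by $1/4$. A stage with regression function zero receives noiseless labels and contributes nothing.

If $T_ip_i\le1/4$, use noiseless labels. The samples can be coupled to agree unless an input equals $\pm e_j$, which has probability at most $1/4$.

Otherwise (20) forces $\theta\le\nu_i/8$. Use labels in $\{\pm\nu_i/2\}$ with conditional mean $F_\varsigma(x)$, so that $|\epsilon|\le\nu_i$. At $\pm e_j$, the Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, which is at most

$$\frac{(2\theta/\nu_i)^2}{15/64}\le\frac{18\theta^2}{\nu_i^2}.$$

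The divergence of the whole sample is at most $18/256$. Pinsker's inequality bounds the total variation by $3/16$.

The joint laws of the two samples are thus within total variation $1/2$. Let $\varsigma$ be uniform. For each $j$, the sign of $\hat f(e_j)$ differs from $\varsigma_j$ with probability at least $1/4$. The number $N\le k$ of wrong signs has $EN\ge k/4$, so $P(N\ge k/8)\ge1/7$. Each wrong sign contributes at least $p_1\theta^2/2$ to the error. $\square$

#### A.7.3 Lower bound

Let $c=6^{-\xi}/4$. Choose $c'\in(0,1/64]$ such that $c'\kappa_\sigma^{-2r}c^{1-2r}\le1$ for all $r\in[1/2,1]$.

**The pre-training term.** Write $h=h(u_*)$. Take $\phi_0=F_\varsigma$, $\phi_1=0$, and

$$k=\lceil u_*^{1/\xi}\rceil,\qquad p_0=c/h,\qquad p_1=c/u_*,\qquad\theta^2=c'R_0^2h^{1-2r_0}/k .$$

By (17) and $u_*\ge u_B$, we have $p_0\le p_1\le Bp_0$. This gives (A5) at every atom, including $e_d$. Equation (18) gives (A3). Since $k\le2u_*^{1/\xi}$, condition (19) holds for $p_1$, which gives (A4).

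It remains to check (20).

- In stage $0$, if $h=n$, then $np_0=c\le1/4$. Otherwise $nR_0^2h^{-2r_0}=\nu_0^2u_*^{1/\xi}$, so $np_0\theta^2\le cc'\nu_0^2\le\nu_0^2/256$.
- In stage $1$, if $u_*\ge s$, then $sp_1\le1/4$. Otherwise $u_*\ge u_s$ gives $sp_1\theta^2=cc's\,\mathcal E(u_*)/k\le\nu_1^2/256$.

Since $1/7>1/10$, Lemma 8 yields $\mathfrak M(n,s)\ge cc'\mathcal E(u_*)/16$.

**The transfer gap.** Take $\phi_0=0$, $\phi_1=F_\varsigma$, and

$$k=\lceil u_1^{1/\xi}\rceil,\qquad p_0=p_1=c/u_1,\qquad\theta^2=c'R_1^2u_1^{1-2r_1}/k .$$

Assumptions (A3)–(A5) hold as before. If $u_1=s$, then $sp_1\le1/4$. Otherwise $sR_1^2u_1^{-2r_1}=\nu_1^2u_1^{1/\xi}$, so $sp_1\theta^2\le\nu_1^2/256$. Lemma 8 yields $\mathfrak M(n,s)\ge cc'R_1^2u_1^{-2r_1}/16$ for every $n$.

Within each family the input distributions are fixed, so knowing them does not help. The larger of the two bounds is at least half their sum. This proves Theorem 3. $\blacksquare$

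**Proof of (10).** Let $\nu_0=\nu_1=0$ and $s>n$. The lower bound for the transfer gap applies unchanged.

For $B\ge2$, the upper bound is Theorem 2 with $\eta_0=\eta_1=1/32$ and large $M$. For the lower bound, apply Lemma 8 with $\phi_1=0$, $k=1$, $p_0=c/n$, $p_1=c/s$ and $\theta^2=c'R_0^2n^{1-2r_0}$. Here $\rho_1\le2\rho_0$, and (A3) and (A4) follow from (18) and (19).

For $B=1$, the lower bound follows from $\mathfrak M(n,s)\ge\mathfrak M(s,s)$ and Theorem 3. For the upper bound, skip pre-training. This amounts to Theorem 2 for the pair $(0,\varphi)$, because zero labels leave the initial weights unchanged. Take $\eta_1=1/32$. Since $\Sigma_0=\Sigma_1$, the resulting $\mathcal A_1$ is at most $2R_0^2\tau_1^{-2r_0}+2R_1^2\tau_1^{-2r_1}$. $\blacksquare$
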